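# Decentralized constrained nonlinear estimation without monotonicity: annealing by link noise over unbalanced time-varying graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the projected consensus+innovation algorithm for nonlinear estimation over noisy directed links. Its existing global consistency theorems impose monotonicity, which excludes every model whose least-squares cost has a spurious stationary point. We show that link noise makes monotonicity unnecessary once the consensus and innovation terms have separate gains. We assume a compact convex parameter set, Lipschitz Jacobians, and independent, isotropic, nondegenerate link noise with bounded eighth moments. The digraphs are jointly strongly connected and do not depend on the noises or the gains. They may be unbalanced and may otherwise vary arbitrarily. We construct one random gain schedule, common to all nodes and independent of the model and the graphs, under which every identifiable interior parameter is estimated consistently in mean square. If the stacked Jacobian also has full rank at the parameter, a variant with one sufficiently large constant has error of order $k^{-1/2}$ in probability. For a fixed graph, deterministic gains suffice for consistency. In general they do not. In a smooth two-node model, every deterministic choice of vanishing gains, with a non-summable innovation gain no larger than the consensus gain, is defeated by some sequence of strongly connected graphs.

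**Keywords:** Decentralized nonlinear estimation; Identifiability; Unbalanced graph; Communication noise; Annealing; Random gains

## 1. Introduction

In decentralized estimation, the nodes of a network recover a common parameter from their own measurements and from the estimates of their neighbours. The consensus+innovation algorithm does this with one stored vector per node, and no node needs to know another node's sensor. Its linear theory is well developed [7,21]. For nonlinear measurements there is a wide gap between the decentralized and the centralized theory. Centralized least squares on a compact set needs essentially only identifiability for consistency, and a rank condition gives the rate $k^{-1/2}$ [6].

Decentralized results ask for much more. Kar et al. [7] treated separably estimable models, either under monotonicity-type conditions or by letting each node invert a map built from all the sensors. Sahu et al. [14] analysed the projected algorithm on undirected graphs under aggregate monotonicity. Meng and Li [11] allowed a fixed unbalanced graph, using a second variable and a gradient growth condition. Wang and Guo [20] allowed noisy links and unbalanced time-varying graphs. They assumed an auxiliary matrix $\mathcal W$ that bounds the monotonicity of each sensor from below and compensates the graph Laplacian. They asked whether such a matrix always exists, and whether a condition on unions of graphs over time windows would suffice. The conditions of [14,20] rule out spurious stationary points of the least-squares cost, so they can fail even for range-based localization.

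Spurious minima are classically overcome by annealing [5]. Swenson et al. [16] proved convergence in probability for a distributed annealing algorithm with injected Gaussian noise over i.i.d. undirected graphs. On directed graphs, noisy push-sum methods reach local minima [18] or perform Langevin sampling [8], but they need extra variables and known out-degrees. The use of channel noise to drive a Langevin sampler appears in [2,10].

We ask whether identifiability is enough for the recursion of [20] itself, changing only its gains. The obstacle is that switching unbalanced graphs keep changing the relative influence of the nodes. The network then descends a moving cost function, which can transport the estimates away from the truth in the manner of a Brownian ratchet [13]. Under Assumptions 1–5 below, our contributions relative to [14,16,20] are the following.

- **Identifiability suffices.** With one universal random gain schedule, the algorithm converges in mean square for every identifiable parameter (Theorem 4.2(a)). No monotonicity, balance, stationarity, injected noise or additional state is needed.
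- **The centralized rate is attained.** Under the usual rank condition, and with one gain constant large enough, the error is of order $k^{-1/2}$ in probability (Theorem 4.2(b)).
- **Randomization is needed.** Deterministic gains work for graphs with a fixed mean (Theorem 3.1). No deterministic vanishing gains, with the innovation gain non-summable and bounded by a multiple of the consensus gain, work for all models and graph sequences (Theorem 4.1).

Our assumptions on the parameter set, the smoothness, the link noise and the connectivity are not implied by those of [20], so the theorems of [20] are not special cases of ours.

The random choice of a time scale is borrowed from selective prediction [3,4,12], where it is used to predict averages of an arbitrary bounded sequence. A new difficulty here is that the sequence to be averaged depends on the chosen scale.

Section 2 sets up the problem. Sections 3 and 4 state the results for fixed and for time-varying graphs. Section 5 proves the convergence theorems, Section 6 constructs the counterexample, and Section 7 concludes.

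## 2. Problem formulation

The nodes form the set $\mathcal V=\{1,\dots,N\}$, $N\ge2$. The unknown parameter is $\theta\in\Theta\subset\mathbb R^n$. Node $i$ observes
$$z_i(k)=f_i(\theta)+v_i(k),\qquad k=0,1,\dots,$$
where $f_i$ may be vector valued. Its Jacobian at $x$ is $H_{i,x}$.

The graph at time $k$ has adjacency matrix $\mathcal A(k)=[a_{ij}(k)]$, with $a_{ij}(k)\ge0$ and $a_{ii}(k)=0$, and Laplacian $\mathcal L(k)=\operatorname{diag}(\mathcal A(k)\mathbf 1)-\mathcal A(k)$. When $a_{ij}(k)>0$, node $i$ receives $y_{ji}(k)=x_j(k)+w_{ji}(k)$. From arbitrary $x_i(0)\in\Theta$, the nodes run
$$x_i(k+1)=\mathcal P_\Theta\Big[x_i(k)+b(k)\sum_j a_{ij}(k)\big(y_{ji}(k)-x_i(k)\big)+c(k)H_{i,x_i(k)}^\top\big(z_i(k)-f_i(x_i(k))\big)\Big].\tag{1}$$
Here $\mathcal P_\Theta$ is the Euclidean projection. The gains $b(k),c(k)\ge0$ are common to all nodes and do not depend on the data. The algorithm of [20] is the case $b=c$.

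Let $v(k)$ and $w(k)$ collect the noises at time $k$, and let $\mathcal F(k)$ be generated by the noises up to time $k$. Time intervals are intervals of integers.

**Assumption 1.** $\Theta$ is compact and convex, and $\theta\in\operatorname{int}\Theta$.

**Assumption 2.** Each $f_i$ has a Lipschitz Jacobian on a neighbourhood of $\Theta$.

**Assumption 3.** $\mathbb E[v(k)\mid\mathcal F(k-1)]=0$, and $\mathbb E[\|v(k)\|^2\mid\mathcal F(k-1)]$ is bounded by a constant.

**Assumption 4.** $w(k)$ is independent of $\mathcal F(k-1)$. Its scalar entries are independent and centred, with uniformly bounded eighth moments. The $n$ entries of $w_{ji}(k)$ have a common variance $\sigma_{ji}^2(k)\ge\sigma^2>0$.

**Assumption 5.** The weights $a_{ij}(k)$ are deterministic and bounded. There are $\delta>0$ and a nondecreasing function $h\geq 1$ with $h(k)=k^{o(1)}$ such that
$$\sum_{t\in J}\ \sum_{i\in\mathcal S,\ j\notin\mathcal S}a_{ij}(t)\ge\delta|J|$$
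for every nonempty proper subset $\mathcal S\subset\mathcal V$ and every interval $J$ with $|J|\ge h(\max J)$.

**Remark 1.** Assumption 4 includes additive white Gaussian noise, with unknown variances that may depend on the link and on time. Assumption 5 holds if the nonzero weights are bounded above and below and the union of the graphs over every window of some fixed length is strongly connected. Every individual graph may be disconnected. Random graphs independent of the noises and gains are covered by conditioning.

We use two conditions on the sensors.

- **(ID)** If $x\in\Theta$ and $f_i(x)=f_i(\theta)$ for all $i$, then $x=\theta$.
- **(R)** The matrix $\sum_iH_{i,\theta}^\top H_{i,\theta}$ is positive definite.

Condition (ID) cannot be dropped, since no estimator is consistent at two parameters that produce the same observations. Finally, put
$$U_i(x)=\tfrac12\|f_i(x)-f_i(\theta)\|^2,\qquad q_i(k)=\sum_ja_{ij}^2(k)\sigma_{ji}^2(k),$$
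$$T_m=m^{-1/2},\qquad \tau_m=2^{\lceil m^{2/3}\rceil}\qquad(m\ge1).$$

## 3. Case of fixed graph

The same proof covers a fixed graph and a graph sequence with a fixed mean. By the latter we mean that there are $\bar{\mathcal A}$, $\bar q$ and $C$ such that, for all $k\geq0$ and $l\geq1$,
$$\Big\|\sum_{t=k}^{k+l-1}\big(\mathcal A(t)-\bar{\mathcal A},\ q(t)-\bar q\big)\Big\|\le C\sqrt{l\log(k+l+1)}.\tag{2}$$
With time-invariant noise variances, (2) holds for fixed and for periodic graphs. By Hoeffding's inequality and the Borel–Cantelli lemma, it also holds almost surely for i.i.d. graphs with bounded weights.

**Theorem 3.1.** *Suppose that Assumptions 1–5, (ID) and (2) hold. Let the gains vanish for $k<8$, and let*
$$c(k)=4^{-m},\qquad b(k)=2^{-m}\sqrt{T_m}\qquad(8^m\le k<8^{m+1},\ m\ge1).$$
*Then $\mathbb E\|x_i(k)-\theta\|^2\to0$ for every $i$.*

The ratio $b^2/c=T_m$ acts as a temperature. The gain $c$ satisfies the usual conditions $\sum c=\infty$ and $\sum c^2<\infty$. In contrast, $\sum b^2=\infty$, so the link noise keeps exploring $\Theta$.

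**Example 1.** Let $n=2$ and $f_i(x)=\|x-s_i\|^2$, with three non-collinear anchors $s_i$. Then (ID) and (R) hold for every $\theta$. Fix $\theta$ off a given line, and let $\Theta$ contain its mirror image in the interior. If the anchors are close enough to three distinct points of that line, then $\sum_iU_i$ has a local minimum near the mirror image. The conditions of [20] imply $\langle x-\theta,\sum_i\nabla U_i(x)\rangle>0$ for $x\ne\theta$. Hence no matrix $\mathcal W$ exists for this model on any graph, while our theorems apply.

**Remark 2.** Link noise cannot be dispensed with, and the conclusion cannot be strengthened to almost sure convergence. Take $\Theta=[-1,4]$, $\theta=0$, $v=0$ and a fixed strongly connected graph. Let every $f_i$ be a smooth injective curve equal to $(x,0)$ on $[-1,1]$ and to $(x-3,1)$ on $[2,4]$. Without link noise, estimates started at $3$ never move.

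Now let the link noise be standard Gaussian, with $b(k)>0$ infinitely often, and suppose that the estimates converge to $0$ almost surely. Then, for some $k_0$ with $b(k_0-1)>0$, they stay in $(-1,1)$ from time $k_0$ on with positive probability. On $\operatorname{int}\Theta^N$ the law of $x(k_0)$ is equivalent to Lebesgue measure, and the dynamics in $(2,4)^N$ are a translate of those in $(-1,1)^N$. So the estimates also stay in $(2,4)$ forever with positive probability, a contradiction.

## 4. Case of time-varying graphs

Without (2), deterministic gains fail, even when each node could identify the parameter alone.

**Theorem 4.1.** *For every $\Lambda\ge1$ there is a model with $N=2$, $n=1$, $v=0$ and standard Gaussian link noise, satisfying Assumptions 1–4, with the following properties.*

*(i) Each $f_i$ is smooth and injective, with nowhere vanishing derivative.*

*(ii) Let the gains be deterministic, with $b(k)\to0$, $\sum c(k)=\infty$, and $c(k)\le\Lambda b(k)$ for all large $k$. Then there is a deterministic sequence switching between two strongly connected graphs for which, from every initial state, $x(k)$ does not converge to $(\theta,\theta)$ in probability.*

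The graphs in Theorem 4.1 switch on the time scale $1/c(k)$. A bounded sequence cannot fluctuate substantially on most time scales at once, so we choose the scale at random.

Divide time into consecutive *stages*, where stage $m\geq1$ has length $Q^{4Q^2}$ with $Q=2^m$. Independently for each $m$, and independently of the noises, make two choices.

1. Draw $\nu_m$ uniformly from $\{Q^2,\dots,2Q^2-1\}$ and put $R_m=Q^{2\nu_m}$.
2. Cut the stage into consecutive intervals of length $\tau_mR_m$, and draw one of them, $I_m$, uniformly. This is possible because $\tau_m$ divides $Q$.

Let $k_m=\max I_m+1$ and fix $\gamma\ge0$. The gains vanish before $I_1$, and afterwards
$$\begin{aligned}c(k)&=1/R_m,\quad b(k)=\sqrt{T_m/R_m}&&\text{for }k\in I_m,\\ b(k)&=c(k)=\frac{\gamma}{k-k_m+\sqrt{k_m}}&&\text{for $k$ between $I_m$ and $I_{m+1}$}.\end{aligned}\tag{3}$$
This schedule can be drawn once, before the network starts to operate.

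**Theorem 4.2.** *Suppose that Assumptions 1–5 and (ID) hold, and use the gains (3).*

*(a) Let $\gamma=0$. For almost every draw of the gains, $\mathbb E\|x_i(k)-\theta\|^2\to0$ for every $i$, where the expectation is over the noises.*

*(b) Suppose that (R) also holds. There is $\gamma_0$, depending on the model, on $\theta$ and on the constants in Assumption 5, such that for every $\gamma\ge\gamma_0$,*
$$\lim_{M\to\infty}\limsup_{k\to\infty}\ \mathbb P\Big(\sqrt k\,\max_i\|x_i(k)-\theta\|>M\Big)=0,$$
*where the probability is over the noises and the gains.*

**Remark 3.** Every realization of (3) satisfies the gain conditions of Theorem 4.1 with $\Lambda=1$. In the model of that theorem, each realization is therefore defeated by some graph sequence, while for each graph sequence satisfying Assumption 5 almost every realization with $\gamma=0$ succeeds. In particular, the graphs cannot be allowed to depend on the draw.

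**Remark 4.** The results are asymptotic. The stages are very long, and we make no claim about the time needed to enter the regime described in (b).

## 5. Proofs of Theorem 3.1 and Theorem 4.2

We prove seven lemmas and then the two theorems. The gains are regarded as deterministic except where their distribution is mentioned. The letter $C$ denotes constants that depend on the data in the assumptions, but not on the gains, the time or the initial state. Fix $\varrho>0$ such that $\Theta$ contains the ball of radius $\varrho$ about $\theta$.

For $x=(x_1,\dots,x_N)$, write $|x|_\infty=\max_i\|x_i\|$ and $D(x)=\max_{i,j}\|x_i-x_j\|$. Put $D(k)=D(x(k))$ and $\phi(x)=\|x-\theta\|^2$. An average over an interval $J$ is denoted by $\operatorname{av}_J$.

With $P(k)=I-b(k)\mathcal L(k)$, $\xi_i(k)=\sum_ja_{ij}(k)w_{ji}(k)$ and $\zeta_i(k)=H^\top_{i,x_i(k)}v_i(k)$, the algorithm reads
$$x_i(k+1)=\sum_jP_{ij}(k)x_j(k)+b(k)\xi_i(k)+c(k)\big[\zeta_i(k)-\nabla U_i(x_i(k))\big]+r_i(k).\tag{4}$$
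The projection term $r_i(k)$ satisfies
$$\langle x_i(k+1)-y,r_i(k)\rangle\le0\ \ (y\in\Theta),\qquad\text{hence}\qquad\langle x_i(k+1)-\theta,r_i(k)\rangle\le-\varrho\|r_i(k)\|.\tag{5}$$

Call a number $b>0$ *small for* an interval $J$ if $b\le b_0$ and $b\,h(\max J)\le1$. Here $b_0$ is a sufficiently small constant.

**Lemma 5.1.** *There are $C_0,\kappa>0$ with the following properties.*

*(a) Let $b$ be small for $J$, and let $b\le b(t)\le2b$ on $J$. Then the matrices $P(t)$, $t\in J$, are stochastic, and a product $\Phi=P(t+l-1)\cdots P(t)$ of $l\ge C_0/b$ of them has all entries at least $\kappa$. For every $l$,*
$$D(\Phi x)\le Ce^{-bl/C}D(x),\qquad\|y\Phi\|\le Ce^{-bl/C}\|y\|$$
*for all configurations $x$ and all row vectors $y$ with zero sum.*

*(b) If $|J|\ge h(\max J)$, there is a probability row vector $p$, with entries at least $\kappa$, such that $p\operatorname{av}_J\mathcal L=0$. Moreover, $\operatorname{av}_J\sum_iq_i\ge\sigma^2\delta^2/N^2$.*

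**Proof.** On any interval covered by Assumption 5, the links of average weight at least $\delta/N^2$ form a strongly connected digraph.

Entrywise, $P(t)\ge(1-Cb)(I+b\mathcal A(t))$. Hence a product of $\lceil1/b\rceil$ consecutive matrices dominates $C^{-1}(I+b\sum_t\mathcal A(t))$. Multiplying $N-1$ such products gives a matrix with all entries bounded below, and further stochastic factors on the left preserve the bound. Such a matrix contracts $D$, and the $\ell^1$ norm of zero-sum row vectors, by a fixed factor. This proves (a).

Let $\bar a_{ij}$ be the average weights. The averaged Laplacian has a left null probability vector $p$, and $p_j\sum_l\bar a_{jl}=\sum_ip_i\bar a_{ij}$. Thus $p_j\ge p_i/C$ whenever $\bar a_{ij}\ge\delta/N^2$, which bounds all entries below. The last claim follows from the Cauchy–Schwarz inequality. □

We measure the influence of the nodes by probability row vectors satisfying
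$$\pi(t)=\pi(t+1)P(t).\tag{6}$$
These are Kolmogorov's absolute probability sequences; see [19]. On a finite interval, (6) can be solved backwards from any terminal probability vector.

**Lemma 5.2.** *Let $b(t)=b$ be small for $J$, and let (6) hold on $J$. Cut $J$ into intervals of equal length $l$, and let $\mathcal L^{(l)}(t)$ be the average of $\mathcal L$ over the piece containing $t$. If a probability vector $p$ and a matrix $\bar{\mathcal L}$ satisfy $p\bar{\mathcal L}=0$, then*
$$\operatorname{av}_J\|\pi(t+1)-p\|\le C\Big(\frac1{b|J|}+bl+\operatorname{av}_J\|\mathcal L^{(l)}-\bar{\mathcal L}\|\Big).$$

**Proof.** Put $\rho(t)=b\sum_{t'\in J,\,t'\ge t}p(\mathcal L-\mathcal L^{(l)})(t')$. Complete pieces contribute zero, so $\|\rho\|\le Cbl$. The vector $y=\pi-p+\rho$ satisfies
$$y(t)=y(t+1)P(t)+b\rho(t+1)\mathcal L(t)-bp\mathcal L^{(l)}(t).$$
Every term has zero sum, and $p\mathcal L^{(l)}=p(\mathcal L^{(l)}-\bar{\mathcal L})$. Iterate backwards, apply Lemma 5.1(a), and sum over $J$. □

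Call a pair $(p,s)$ *admissible* if $p$ is a probability vector with entries at least $\kappa$ and
$$\kappa^2\sigma^2\delta^2/N^2\le s\le\sup_{i,t}q_i(t).$$
For such a pair and $0<T\le1$, let $U=\sum_ip_iU_i$ and consider the normally reflected diffusion in $\Theta$,
$$dY=-\nabla U(Y)\,dt+\sqrt{Ts}\,dB+d\Psi.\tag{7}$$
Here $B$ is a standard Brownian motion, $\Psi$ is continuous with locally bounded variation, and $\langle Y(t)-y,d\Psi(t)\rangle\le0$ for all $y\in\Theta$.

Since $\Theta$ is compact and convex and $\nabla U$ is Lipschitz, (7) has a unique strong solution [17], and the probability measure $\mu\propto e^{-2U/(Ts)}\mathbf 1_\Theta\,dx$ is invariant [9]. Let $S_t$ be its semigroup. Define
$$\omega(u)=\max\Big\{\phi(y):y\in\Theta,\ \kappa\sum_iU_i(y)\le u\Big\}.$$
This function is bounded. Under (ID), compactness gives $\omega(u)\to0$ as $u\to0$.

**Lemma 5.3.** *The following hold uniformly over admissible pairs, $0<T\le1$ and $t\ge0$.*

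*(a) $S_t\phi$ is $CT^{-1/2}$-Lipschitz.*

*(b) $\max S_t\phi-\min S_t\phi\le C(1-\frac12e^{-C/T})^{\lfloor t\rfloor}$.*

*(c) $S_t\phi(x)\le\omega\big(C(\phi(x)+\sqrt T)\big)+C\sqrt T$.*

**Proof.** Let $L$ be a Lipschitz constant for all the $\nabla U_i$. Reflection does not increase the distance between two solutions. Thus solutions from $x$ and $y$ with the same noise remain within $e^{Lt}\|x-y\|$ of each other. This gives (a) for $t\le1$.

Next we use coupling by change of measure, as in [1]. Until the two solutions meet, add to the second a drift of size $(1+L)\|x-y\|$ pointing towards the first. Their distance then decreases at rate at least $\|x-y\|$, so they meet by time $1$. By Girsanov's theorem, the relative entropy of $S_1(x,\cdot)$ with respect to $S_1(y,\cdot)$ is at most $C\|x-y\|^2/T$. The Pinsker and Bretagnolle–Huber inequalities bound their total variation distance by
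$$\min\big\{C\|x-y\|/\sqrt T,\ 1-\tfrac12e^{-C/T}\big\}.$$
This proves (a) for $t\ge1$, and (b).

For (c), let $\mu_0$ be uniform on $(1-T)x+T\Theta$. This set has volume $T^n\operatorname{vol}\Theta$, and on it $U\le u:=C(\phi(x)+T^2)$. Bounding $d\mu_0/d\mu$ and using the invariance of $\mu$, we get
$$(\mu_0S_t)\{U>u+\sqrt T\}\le T^{-n}e^{-2/(s\sqrt T)}\le C\sqrt T.$$
Hence $\mu_0S_t\phi\le\omega(u+\sqrt T)+C\sqrt T$. By (a), $S_t\phi(x)$ differs from $\mu_0S_t\phi$ by at most $C\sqrt T$. □

A *block* with parameters $(R,T)$, where $R\ge T^{-2}$, is an interval $J$ of length $R$ on which $c=1/R$ and $b=\sqrt{T/R}$, with $b$ small for $J$. The block is *$\eta$-regular for $(p,s)$* if some solution of (6) on $J$ satisfies
$$\Big\|\sum_{t\in J'}\big(\pi(t+1)-p,\ s(t)-s\big)\Big\|\le\eta R,\qquad s(t):=\sum_i\pi_i(t+1)^2q_i(t),\tag{8}$$
for every subinterval $J'\subset J$. On a regular block the network follows the diffusion (7).

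**Lemma 5.4.** *Let $[k_0,k_0+R)$ be a block that is $\eta$-regular for an admissible pair, with $1/R\le\eta\le1$. Then*
$$\mathbb E[D(k_0+R)\mid\mathcal F(k_0-1)]\le CR^{-1/8}.$$
*Moreover, for every $1$-Lipschitz function $g$, every $i$ and $0\le l\le R$,*
$$\big|\mathbb E[g(x_i(k_0+l))\mid\mathcal F(k_0-1)]-S_{l/R}\,g(x_i(k_0))\big|\le C(D(k_0)+\eta)^{1/16}.$$

**Proof.** Condition on the past and relabel time so that $k_0=0$.

*Step 1: disagreement.* Cut the block into pieces of length $l_0=\lceil C/b\rceil$, the last possibly shorter. Choose $C$ so that the product of the $P(t)$ over a full piece halves $D$. At the beginning of each piece, start two processes from the current state. The process $x'$ follows (1) with $c=0$. The process $x''$ follows $x''(t+1)=P(t)x''(t)$, and stays in $\Theta^N$ by convexity.

The projection is nonexpansive, so $|x-x'|_\infty\le Cc\sum(1+\|v(t)\|)$, where the sum is over the piece. This bound has $L^2$ norm at most $Cc/b$, and there are at most $2Rb$ pieces. Therefore
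$$\mathbb E\max_t|x-x'|_\infty\le C\sqrt{Rb}\,c/b=C(TR)^{-1/4}\le CR^{-1/8}.$$

For a fixed vector $u$, Taylor's formula and Young's inequality give
$$\mathbb E\|u+b\xi_i\|^8\le\|u\|^8+C(b^2\|u\|^6+b^8)\le(1+Cb)\|u\|^8+Cb^5.$$
By nonexpansiveness and Jensen's inequality, $M(t)=\max_i\mathbb E\|x_i'(t)-x_i''(t)\|^8$ satisfies $M(t+1)\le(1+Cb)M(t)+Cb^5$ within each piece. Hence $M\le Cb^4\le CR^{-2}$. Summing eighth moments over the block gives $\mathbb E\max_t|x'-x''|_\infty\le CR^{-1/8}$.

Finally, $D(t)\le2^{-\lfloor t/l_0\rfloor}D(0)+6\max|x-x''|_\infty$ and $R/l_0\ge R^{1/4}/C$. This proves the first assertion, and also
$$\mathbb E\max_{t\le R}D(t)\le D(0)+CR^{-1/8}.\tag{9}$$

*Step 2: coupling the noise.* Let $\bar x(t)=\sum_i\pi_i(t)x_i(t)\in\Theta$. By (4) and (6),
$$\bar x(t+1)-\bar x(t)=\sum_i\pi_i(t+1)\big[b\xi_i(t)+c\zeta_i(t)-c\nabla U_i(x_i(t))+r_i(t)\big].\tag{10}$$
The vectors $\bar\xi(t)=\sum_i\pi_i(t+1)\xi_i(t)$ are independent, with independent coordinates of variance $s(t)$.

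We use Sakhanenko's theorem [15]: independent centred real variables $X_t$ can be coupled with independent centred Gaussian variables $G_t$ of the same variances so that
$$\mathbb E\max_l\Big|\sum_{t<l}(X_t-G_t)\Big|^4\le C\sum_t\mathbb EX_t^4,$$
with an absolute constant. Applied to each coordinate, it gives a standard Brownian motion $\tilde B$, on an enlarged space, such that
$$\mathbb E\max_{l\le R}\Big\|b\sum_{t<l}\bar\xi(t)-\sqrt T\,\tilde B\Big(c\sum_{t<l}s(t)\Big)\Big\|\le CR^{-1/4}.\tag{11}$$
Let $Y$ solve (7) from $\bar x(0)$ with noise $\sqrt T\tilde B(st)$. Each martingale estimate below concerns either the network alone or $Y$ alone, so no common filtration is needed.

Let $\operatorname{osc}(\lambda)$ be the modulus of continuity of $Y$ on $[0,1]$. Apply Itô's formula to $\|Y(t)-Y(t')\|^2$, where the reflection term is nonpositive. With Doob's inequality, this gives
$$\mathbb E\sup_{t'\le t\le t'+\lambda}\|Y(t)-Y(t')\|^4\le C\lambda^2.$$
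Hence $\mathbb E\operatorname{osc}(\lambda)\le C\lambda^{1/4}$. The same bound holds for $\tilde B$ on bounded intervals. Itô's formula for $\|Y-\theta\|^2$ shows that the variation of $\Psi$ on $[0,1]$ has expectation at most $C$.

*Step 3: pathwise comparison.* This step adapts Tanaka's estimate [17] to $N$ separate projections. Write $\bar x(l)-Y(cl)=u(l)+\varepsilon(l)$, where
$$u(l)=\sum_{t<l}\sum_i\pi_i(t+1)\big[r_i(t)-c\nabla U_i(x_i(t))+c\nabla U_i(Y(ct))\big]-\Psi(cl).$$
By (7) and (10), $\varepsilon(l)$ is the sum of the three terms
$$b\sum_{t<l}\bar\xi(t)-\sqrt T\tilde B(scl),\qquad c\sum_{t<l}\sum_i\pi_i(t+1)\zeta_i(t),$$
$$\int_0^{cl}\nabla U(Y)\,dt-c\sum_{t<l}\sum_i\pi_i(t+1)\nabla U_i(Y(ct)).$$
By (8) and (11), the first has expected maximum at most $C\eta^{1/4}$. By Doob's inequality, the second has expected maximum at most $CR^{-1/2}$. For the third, freeze $Y$ on runs of $\lceil\sqrt\eta R\rceil$ steps and apply (8) to each run. This bounds it by $C\operatorname{osc}(2\sqrt\eta)+C\sqrt\eta$. Together with (9), we obtain
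$$\mathbb E\Delta\le C(D(0)+\eta^{1/8}),\qquad\Delta:=\max_l\|\varepsilon(l)\|+\max_lD(l)+\operatorname{osc}(c).\tag{12}$$

The vector $u(t+1)$ lies within $\Delta$ of $x_i(t+1)-Y(c(t+1))$. It also lies within $\Delta$ of $\bar x(t+1)-Y(t')$ for $ct\le t'\le c(t+1)$. By (5) and the corresponding property of $\Psi$,
$$\begin{aligned}\|u(t+1)\|^2-\|u(t)\|^2&\le2\langle u(t+1),u(t+1)-u(t)\rangle\\&\le Cc\|u(t+1)\|(\|u(t)\|+\Delta)+2\Delta V_t.\end{aligned}$$
Here $V_t$ is $\sum_i\pi_i(t+1)\|r_i(t)\|$ plus the variation of $\Psi$ on $[ct,c(t+1)]$. Since $c\le b\le b_0$, Gronwall's inequality gives
$$\max_l\|u(l)\|^2\le C(\Delta^2+\Delta V),\qquad V=\sum_{t<R}V_t.$$

To bound $V$, let $d(t)$ be the right side of (10) without the terms $r_i$. On the event $\{\Delta\le\varrho/2\}$, (5) gives
$$\|\bar x(t+1)-\theta\|^2\le\|\bar x(t)-\theta+d(t)\|^2-\varrho\sum_i\pi_i(t+1)\|r_i(t)\|.$$
Because $Rb^2\le1$ and $Rc=1$, the sum $\sum_t\big(2\langle\bar x(t)-\theta,d(t)\rangle+\|d(t)\|^2\big)$ has $L^1$ norm at most $C$. Hence $\mathbb E[V;\Delta\le\varrho/2]\le C$.

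Use the Cauchy–Schwarz inequality on this event, and the boundedness of $\Theta$ on its complement. This yields $\mathbb E\|x_i(l)-Y(cl)\|\le C\sqrt{\mathbb E\Delta}$. Moving the starting point of $Y$ to $x_i(0)$ costs at most $CD(0)$. Now (12) proves the lemma. □

Call successive disjoint intervals $I_1,I_2,\dots$ *good* if the following holds for all large $m$. The interval $I_m$ consists of at least $\tau_m$ blocks with parameters $(R_m,T_m)$, where $R_m\ge4^m$, and these blocks are all $2^{-m/5}$-regular for one admissible pair. The pair may depend on $m$. As before, $k_m=\max I_m+1$.

**Lemma 5.5.** *If (ID) holds and the intervals are good, then $\mathbb E\phi(x_i(k_m))\to0$. If the gains also vanish between the intervals, then $\mathbb E\phi(x_i(k))\to0$.*

**Proof.** Let $k'$ be the first time of a block of $I_m$, and let $k'\le k\le\min\{k'+\tau_mR_m,k_m\}$. Suppose that $k'>\min I_m$, or that the gains vanish between the intervals. By Lemma 5.4, $\mathbb ED\le C2^{-m/4}$ at the beginning of each block of $I_m$ from $k'$ on.

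Telescope the quantity $\mathbb E\,S_{(k-t)/R_m}\phi(x_i(t))$ from $t=k'$ to $t=k$ over the block boundaries. Lemmas 5.3(a) and 5.4, with Jensen's inequality, give
$$\big|\mathbb E\phi(x_i(k))-\mathbb E\,S_{(k-k')/R_m}\phi(x_i(k'))\big|\le C\tau_mT_m^{-1/2}2^{-m/80}\to0.\tag{13}$$

If $k\ge\min I_m+\tau_mR_m$, choose $k'$ with $(\tau_m-1)R_m\le k-k'<\tau_mR_m$. Then $k'>\min I_m$. By Lemma 5.3(b), and (c) at $x=\theta$, the second expectation in (13) is at most
$$\omega(C\sqrt{T_m})+C\sqrt{T_m}+C\exp\big(-\tfrac12(\tau_m-1)e^{-C\sqrt m}\big),$$
which tends to zero. This covers $k=k_m$.

Suppose now that the gains vanish between the intervals, so that the state is frozen there. For the remaining $k\in I_m$, take $k'=\min I_m$. Then $x_i(k')=x_i(k_{m-1})$ tends to $\theta$ in probability. Lemma 5.3(c), bounded convergence and (13) complete the proof. □

The next lemma uses the randomization twice. The first use makes the influence weights nearly the same across a band of gains. The second finds a scale in that band on which their local averages are nearly constant.

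**Lemma 5.6.** *The intervals $I_m$ in (3) are good for almost every draw.*

**Proof.** Fix a large $m$ and write $\nu=\nu_m$. The stage ends before time $2Q^{4Q^2}$, and $h(2Q^{4Q^2})\le Q^{Q^2}$. Thus every possible gain $\sqrt{T_m}Q^{-\nu}$ is small for the stage, and Lemma 5.1(b) applies to its subintervals of length at least $Q^{Q^2}$.

For a function $F$ on the stage, let $\mathsf M_lF$ be obtained by averaging over the partition into intervals of length $Q^l$. Let $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the uniform probability on the stage, with the Frobenius norm for matrices. The $\mathsf M_l$ are nested orthogonal projections, so
$$\|\mathsf M_lF-\mathsf M_{l'}F\|_2^2=\|\mathsf M_lF\|_2^2-\|\mathsf M_{l'}F\|_2^2\qquad(l\le l').\tag{14}$$

Put $u=Q\lfloor\nu/Q\rfloor$. It is uniform on $Q$ values, and given $u$, the level $\nu$ is uniform on $\{u,\dots,u+Q-1\}$. On each interval of the partition of length $Q^{u+Q}$, let $F_u$ be the vector given by Lemma 5.1(b). Define
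$$G_u(t)=\Big(F_u(t),\ \sum_iF_{u,i}(t)^2q_i(t)\Big).$$
The function $G_u$ is bounded and depends on $\nu$ only through $u$.

Let $\pi^\nu$ solve (6) on the whole stage with the constant gain $\sqrt{T_m}Q^{-\nu}$ and a uniform terminal vector. It does not depend on the position of $I_m$, and on $I_m$ it solves (6) for the actual gains. Apply Lemma 5.2 on each interval of length $Q^{u+Q}$, with $l=Q^{u-1}$. This gives
$$\|\pi^\nu(\cdot+1)-F_u\|_1\le C\big(T_m^{-1/2}Q^{-1}+\|\mathsf M_{u-1}\mathcal L-\mathsf M_{u+Q}\mathcal L\|_2\big).$$
By (14) and telescoping,
$$\sum_u\|\mathsf M_{u-1}\mathcal L-\mathsf M_{u+Q}\mathcal L\|_2^2\le2\|\mathcal L\|_2^2,\qquad\sum_{\nu=u}^{u+Q-1}\|\mathsf M_{2\nu-1}G_u-\mathsf M_{2\nu+1}G_u\|_2^2\le\|G_u\|_2^2.$$
Each sum has $Q$ terms. Therefore the function
$$Z(t)=\|\pi^\nu(t+1)-F_u(t)\|+\|\mathsf M_{2\nu-1}G_u(t)-\mathsf M_{2\nu+1}G_u(t)\|$$
satisfies $\mathbb E\|Z\|_1\le CQ^{-1/2}$.

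Given $\nu$, the position of $I_m$ is uniform, so $\mathbb E\operatorname{av}_{I_m}Z=\mathbb E\|Z\|_1$. Markov's inequality and the Borel–Cantelli lemma show that, almost surely, $\operatorname{av}_{I_m}Z\le Q^{-1/4}$ for all large $m$.

The interval $I_m$ lies in one interval of the partition of length $Q^{2\nu+1}$. Let $(p,s)$ be the value of $\mathsf M_{2\nu+1}G_u$ there. It is admissible by Lemma 5.1(b). The sum of $G_u-\mathsf M_{2\nu-1}G_u$ over any interval has norm at most $CQ^{2\nu-1}$. Hence, on every block of $I_m$, the left side of (8) is at most
$$C\sum_{t\in I_m}Z(t)+CQ^{2\nu-1}\le CR_m\big(\tau_mQ^{-1/4}+Q^{-1}\big).$$
This is at most $2^{-m/5}R_m$ for large $m$. □

The last lemma is a local estimate for equal gains. Write $e_i(k)=x_i(k)-\theta$.

**Lemma 5.7.** *Under (R), there are $\ell\geq1$ and $r_0>0$ with the following property. Let $b$ be small for $J=[k',k'')$. Suppose that $b(t)=c(t)\in[b,2b]$ on $J$ and that $\sum_Jc\le\ell+1$. On the event $|e(k')|_\infty\le r_0$,*
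$$\mathbb E\big[|e(k'')|_\infty^2\mid\mathcal F(k'-1)\big]^{1/2}\le2|e(k')|_\infty+C\sqrt b.$$
*If $\sum_Jc\ge\ell$, the factor $2$ can be replaced by $1/2$.*

**Proof.** Put $W_i=H_{i,\theta}^\top H_{i,\theta}$, and consider the linear recursion
$$y_i(t+1)=\sum_jP_{ij}(t)y_j(t)-c(t)W_iy_i(t).$$
Let $\mathcal E_i(t,y)=\sum_ja_{ij}(t)\|y_j-y_i\|^2+y_i^\top W_iy_i$. Then $\|y_i(t+1)-y_i(t)\|^2\le Cc(t)^2\mathcal E_i(t,y(t))$. Expanding the square gives, for small $b_0$,
$$\|y_i(t+1)\|^2\le\sum_jP_{ij}(t)\|y_j(t)\|^2-\tfrac12c(t)\mathcal E_i(t,y(t)).\tag{15}$$
In particular, $|y|_\infty$ does not increase.

Let $\mathcal E$ be the sum of $c(t)\sum_i\mathcal E_i(t,y(t))$ over the first $\lceil1/b\rceil$ steps. During these steps $|y(t)-y(k')|_\infty^2\le C\mathcal E$, by the Cauchy–Schwarz inequality. So the same sum, with $y(t)$ frozen at $y(k')$, is at most $C\mathcal E$. By Assumption 5 and (R), the frozen sum is at least $|y(k')|_\infty^2/C$.

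After $\lceil C_0/b\rceil$ further steps, (15) and Lemma 5.1(a) give
$$|y|_\infty^2\le|y(k')|_\infty^2-\kappa\mathcal E/2\le(1-1/C)|y(k')|_\infty^2.$$
By iteration, we can choose $\ell$ so that $\sum_Jc\ge\ell$ implies $|y(k'')|_\infty\le\frac14|y(k')|_\infty$.

Take $y(k')=e(k')$. We have $\nabla U_i(\theta+y)=W_iy+O(\|y\|^2)$. For small $r_0$, Gronwall's inequality shows that the noise-free trajectory $x^0$ from $x(k')$ stays in the interior of $\Theta^N$, and that its error is within $\frac14|e(k')|_\infty$ of $y$.

Finally, conditionally on $\mathcal F(k'-1)$, the quantity $M(t)=\max_i\mathbb E\|x_i(t)-x_i^0(t)\|^2$ satisfies $M(t+1)\le(1+Cc(t))M(t)+Cc(t)^2$. Thus $M\le Cb$, and the lemma follows. □

**Proof of Theorem 3.1.** Take $I_m=[8^m,8^{m+1})$ and $R_m=4^m$. For large $m$, this interval consists of $7\cdot2^m\ge\tau_m$ blocks.

Let $\bar{\mathcal L}$ be the Laplacian of $\bar{\mathcal A}$. Passing to a limit in Lemma 5.1(b) gives a probability vector $p$ with $p\bar{\mathcal L}=0$ such that $(p,s)$ is admissible for $s=\sum_ip_i^2\bar q_i$.

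On each block, Lemma 5.2 with $l=2^{\lfloor m/2\rfloor}$, together with (2), gives
$$\operatorname{av}\|\pi(t+1)-p\|\le C\sqrt m\,2^{-m/4}.$$
Using (2) for $q$, the left side of (8) is at most $CR_m\sqrt m\,2^{-m/4}+C\sqrt{mR_m}$. The intervals are therefore good, and Lemma 5.5 applies. □

**Proof of Theorem 4.2.** Part (a) follows from Lemmas 5.5 and 5.6.

For (b), let $\gamma\ge\gamma_0:=2(\ell+1)$, with $\ell$ from Lemma 5.7. Constants may now depend on $\gamma$, but not on the draw. Fix a draw whose intervals are good, and take $m$ large.

In the gap following $I_m$, put $\lambda(k)=k-k_m+\sqrt{k_m}\ge\sqrt k$. Cut the gap at times $t_0=k_m<t_1<\cdots$ into minimal pieces with $\sum c\ge\ell$, the last possibly incomplete. On each full piece,
$$1+\ell/\gamma\le\lambda(t_{l+1})/\lambda(t_l)\le e^{(\ell+1)/\gamma}<2.$$
Since $c(k)\le\gamma/\sqrt k$, Lemma 5.7 applies to each piece and to each of its initial segments.

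Let $\Gamma_l$ be the event that $|e(t_{l'})|_\infty\le r_0$ for all $l'\le l$, with $\Gamma_{-1}$ the whole space. Let $\epsilon_l$ be the $L^2$ norm of $|e(t_l)|_\infty\mathbf 1_{\Gamma_{l-1}}$. Then $\epsilon_{l+1}\le\frac12\epsilon_l+C\lambda(t_l)^{-1/2}$, and hence
$$\epsilon_l\le2^{-l}\epsilon_0+C\lambda(t_l)^{-1/2}.$$
The probability that some $\Gamma_l$ fails in this gap is at most
$$r_0^{-2}\sum_l\epsilon_l^2\le C(\epsilon_0^2+k_m^{-1/2}).$$
By Lemma 5.5, this tends to zero as $m\to\infty$.

If $k$ belongs to the piece beginning at $t_l$, then $2^{-l}\le2\sqrt{k_m}/\lambda(k)$. Lemma 5.7 therefore gives
$$\mathbb E\big[|e(k)|_\infty^2;\Gamma_l\big]^{1/2}\le C\big(\sqrt{k_m}/\lambda(k)+\lambda(k)^{-1/2}\big).\tag{16}$$

Fix $0<\alpha\le1/2$. If no interval $I_m$ meets $[(1-\alpha)k,k]$, then $\lambda(k)\ge\alpha k$, and (16) is at most $C/(\alpha\sqrt k)$. For such a draw,
$$\mathbb P\big(\sqrt k|e(k)|_\infty>M\mid\text{gains}\big)\le C/(\alpha M)^2+o(1),$$
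where the last term tends to zero as $k\to\infty$ for almost every draw.

For large $k$, the interval $[(1-\alpha)k,k]$ meets at most two stages, each of length at least $k/4$. The interval $I_m$ is uniformly placed and occupies at most a fraction $2^{-m}$ of its stage. So the probability that some $I_m$ meets $[(1-\alpha)k,k]$ is at most $8\alpha+o(1)$. By bounded convergence,
$$\limsup_{k\to\infty}\mathbb P\big(\sqrt k|e(k)|_\infty>M\big)\le8\alpha+C/(\alpha M)^2.$$
Let $M\to\infty$, and then $\alpha\to0$. □

## 6. A counterexample for deterministic gains

In the following model, the two nodes take turns as leader, and each pushes the estimates over the barriers of the other. The notation is local to this section.

**Proof of Theorem 4.1.** *The sensors.* Choose a smooth $2$-periodic function $\psi\ge1$ with $\psi'\le-3$ on $[-\frac14,\frac54]$. Choose a smooth function $\chi$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Let $\theta=0$ and
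$$f_i(x)=\Big(x,\ x\chi(x)\sqrt{e^{\psi(\log x-i+1)}-1}\Big),\qquad i=1,2,$$
with second component zero for $x\le\frac14$. Property (i) is clear.

The functions $g_i=U_i'$ vanish at $0$ and have a common global Lipschitz constant $L$. For $x\ge\frac12$ we have $g_i(x)=xe^\psi(1+\psi'/2)$, and so
$$g_i(x)\le-x\quad\text{whenever }\log x-i+1\in[-\tfrac14,\tfrac54]+2\mathbb Z.\tag{17}$$
The parameter set will be a large symmetric interval, chosen below.

*The graphs.* Let $K\ge1$ be a large constant. Node 1 *leads* when $(a_{12},a_{21})=(1,K)$, and node 2 leads when $(a_{12},a_{21})=(K,1)$. Use the first graph until a large time $k_*$. From then on, cut time into minimal *phases* with $\sum c\ge2$, and alternate the leader, beginning with node 1. Group the phases in consecutive pairs, called *cycles*.

For large $k_*$, each cycle has $\sum c\le5$, and $(K+1)b\le\frac12$ and $Lc\le\frac12$ throughout. For fixed noise, the update then preserves the coordinatewise order, with or without projection.

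*One cycle without noise or projection.* Start from $(x_0,x_0)$, where $x_0=e^{2l}$ and $l\ge0$ is an integer. The state remains bounded by $e^{5L}x_0$. The difference $d=x_1-x_2$ satisfies
$$|d(k+1)|\le(1-(K+1)b(k))|d(k)|+2Le^{5L}x_0c(k).$$
Since $c\le\Lambda b$, we get $|d|\le2\Lambda Le^{5L}x_0/(K+1)$.

Consider the mean that gives weight $K/(K+1)$ to the leader. The consensus term does not change it. It follows Euler's scheme for $\dot y=-g_{\rm leader}(y)$, with an error $O(c(k)x_0/K)$ per step and a jump $O(x_0/K)$ at the change of leader. The implied constants depend only on $L$ and $\Lambda$. Choose $K$ large in terms of $L$ and $\Lambda$, and then $k_*$ large. By Gronwall's inequality, both coordinates end the cycle within $x_0$ of the exact flow.

By (17), that flow ends the first phase at or above $e^{5/4}x_0$, and the second at or above $e^{9/4}x_0$. Since $e^{9/4}-e^2>2$, both coordinates end above $(e^2+1)x_0$.

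*The effect of noise.* Consider a cycle or an initial segment of one, and put $V=\sum b(k)^2$ over it. Let $M$ be the partial sums of $b(k)\xi(k)$, and let $Z(k+1)=P(k)Z(k)+b(k)\xi(k)$, both starting from zero. Then
$$(Z-M)(k+1)=P(k)(Z-M)(k)-b(k)\mathcal L(k)M(k).$$
Within one phase, $P(k)\mathcal L=(1-(K+1)b(k))\mathcal L$, and $\mathcal L$ has norm $2K$ on $\ell^\infty$. Thus each phase contributes at most $2\max|M|_\infty$ to $Z-M$, and $\max|Z|_\infty\le5\max|M|_\infty$.

By Gronwall's inequality, the noisy and noise-free unprojected trajectories from a common state differ by at most $e^{5L}\max|Z|_\infty$. The Gaussian maximal inequality gives
$$\mathbb P(\text{maximal deviation}>t)\le4e^{-\alpha t^2/V},\qquad\alpha=(50e^{10L}K^2)^{-1}.\tag{18}$$

Put $\beta=e^{10L}(e^{5L}+2)$, and choose an integer $l_*\ge1$ with $\alpha e^{4l_*}\ge4\beta^2$. Let $\Theta=[-A,A]$, where
$$A=(e^{5L}+1)e^{2l_*}+\beta e^{5L}.$$
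The model now depends only on $\Lambda$. Put $G_l=\{x:\min_ix_i\ge e^{2l}\}$.

*Climbing.* Let $0\le l\le l_*$, and compare a trajectory from $G_l$ with the one from $(e^{2l},e^{2l})$. If the deviation in (18) is at most $e^{2l}$, the latter needs no projection and ends the cycle in $G_{l+1}$. By order preservation, from every state in $G_l$,
$$\mathbb P(\text{the cycle ends outside }G_{l+1})\le4\exp(-\alpha e^{4l}/V).\tag{19}$$

*Leaving the truth.* Let $0<V\le V_*:=\alpha/\log8$. We claim that, from every state with $|x|_\infty\le1$,
$$\mathbb P(\text{the segment ends in }G_0)\ge\tfrac14e^{-2\beta^2/V}.\tag{20}$$
By order preservation, it suffices to start from $(-1,-1)$. By (18), the unprojected trajectory is bounded by $e^{5L}+1$ with probability at least $\frac12$.

Shift the Gaussian noises so as to add $\beta b(k)^2/V$ to both coordinates at each step. This raises both final coordinates by at least $\beta\prod(1-Lc(k))\ge\beta e^{-10L}$, and moves the trajectory by at most $\beta e^{5L}$. Under the shifted law, the trajectory thus stays in $\Theta^2$ and ends in $G_0$ with probability at least $\frac12$.

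The squared Euclidean norm of the noise shift is at most $2\beta^2/V$. Hence the likelihood ratio has second moment at most $e^{2\beta^2/V}$, and the Cauchy–Schwarz inequality proves (20).

*Conclusion.* Suppose that $x(k)\to0$ in probability. Let $X_m$ be the state at the beginning of cycle $m$, and let $V_m>0$ be the value of $V$ for that cycle.

First, $V_m\to0$. Otherwise, since $b\to0$, infinitely many cycles would have an initial segment with $V$ in a fixed compact subset of $(0,V_*]$. Then (20) would contradict convergence in probability.

Put $\epsilon_m=e^{-2\beta^2/V_m}$, so that $\epsilon_m\to0$, and define
$$E_m=\{|X_m|_\infty<1,\ X_{m+1+l}\in G_l\text{ for }0\le l\le l_*\},\qquad F_m=\{X_m\in G_{l_*},\ X_{m+1}\notin G_{l_*}\}.$$
By (19) and (20), for all $m$ beyond some $m_0$,
$$\mathbb P(E_m)\ge\epsilon_m/8,\qquad\mathbb P(F_m\mid X_m)\le4\epsilon_m^2.$$
Between any two occurrences of the events $E_m$, one of the events $F_m$ must occur. Taking expectations of the counts gives, for every $m_1$,
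$$\frac18\sum_{m=m_0}^{m_1}\epsilon_m\le1+4\sum_{m=m_0}^{m_1}\epsilon_m^2.$$
Since $\epsilon_m\to0$, it follows that $\sum\epsilon_m<\infty$.

Fix a large $m$. The event $E_m$ has positive probability. Given $E_m$, the states $X_{m'}$ with $m'\ge m+1+l_*$ all lie in $G_{l_*}$ with probability at least $1-4\sum_{m'>m}\epsilon_{m'}^2\ge\frac12$. This contradicts convergence in probability. □

## 7. Conclusions

Under Assumptions 1–5, the projected consensus+innovation algorithm with two suitably chosen gains needs the same conditions on the sensors as centralized least squares. Identifiability gives mean square consistency. The rank condition, with a sufficiently large gain constant, gives the rate $k^{-1/2}$ in probability. The link noise provides the exploration, and a random choice of time scale prevents the changing graph from acting as a ratchet. The examples show that link noise is needed, that almost sure convergence is impossible in general, and that deterministic gains in the class of Theorem 4.1 cannot replace the random ones.

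Two questions remain open. The first concerns anisotropic link noise, for which the limiting diffusion need not have a Gibbs invariant measure. The second is how short the transient can be made when the graph sequence is arbitrary.
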